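\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{{\rm I}}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}

\begin{document}

\title{Singular values govern the global convergence and the sharp superlinear rate of the semi-smooth Newton method for $x^++Tx=b$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The semi-smooth Newton method for $x^++Tx=b$ is known to converge linearly from every starting point when $\|T^{-1}\|<1/2$. We weaken the hypothesis and strengthen the conclusion, in terms of the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $T^{-1}$. The method converges globally as soon as $\sigma_1^2+\sigma_2^2+\sigma_3^2<1$, which allows $\|T^{-1}\|$ to be arbitrarily close to $1$. Its worst-case average contraction factor over $k$ steps is then $(\sigma_1+\dots+\sigma_k)/k$, up to constants independent of the dimension. If the singular values tend to zero and are not summable, the two quantities are asymptotically equal. Upper and lower bounds of the same order are obtained for convex quadratic programming on the nonnegative orthant.
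\end{abstract}

\section{Introduction}
Given $b\in\R^n$ and a nonsingular matrix $T\in\R^{n\times n}$, we are concerned with the piecewise linear system
\begin{equation}\label{eq:pwls}
x^++Tx=b,
\end{equation}
in which $x^+$ is the componentwise positive part of the unknown $x\in\R^n$. Brugnano and Casulli \cite{BC} proposed to solve it by the semi-smooth Newton iteration
\begin{equation}\label{eq:newtonT}
[P(x^k)+T]x^{k+1}=b,\qquad P(x):=\diag(\sgn(x^+)).
\end{equation}
Barrios, Bello Cruz, Ferreira and N\'emeth \cite[Proposition 1 and Theorem 2]{BBFN} proved that $\|T^{-1}\|<1$ guarantees a unique solution $x^*$ and a well-defined iteration, and that $\|T^{-1}\|<1/2$ guarantees global convergence, with
\begin{equation}\label{eq:old}
\|x^{k+1}-x^*\|\le\frac{\|T^{-1}\|}{1-\|T^{-1}\|}\,\|x^k-x^*\|.
\end{equation}
This was extended to arbitrary closed convex cones in \cite{ABH2}, where $1/2$ is also replaced by $1$ for symmetric positive definite $T$. In general the iteration can cycle \cite{ABH1,BG}. Further conditions come from the equivalent absolute value equation, whose matrix is $A=-(2T+\I)^{-1}$. The method converges if $\|A\|_p<1/3$ \cite{GBRS}, or if the spectral radius of $|A|$ is less than $1/3$ \cite{Guo}. It needs at most $n+1$ steps if $\|A\|_\infty<1/2$, and for some larger values of $\|A\|_\infty$ when $A$ has special structure \cite{GBRS,RR}. Local superlinear convergence, and global convergence for problems with $M$-matrices, are treated in \cite{HIK}. The global rates in these works are linear.

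Our aim is to improve both the hypothesis and the conclusion of \cite[Theorem 2]{BBFN} for the unmodified iteration \eqref{eq:newtonT}. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $T^{-1}$, let $\sigma_j=0$ for $j>n$, and put
\begin{equation}\label{eq:tau}
\tau:=\sqrt{\sigma_1^2+\sigma_2^2+\sigma_3^2},\qquad s_k:=\frac{\sigma_1+\dots+\sigma_k}{k}.
\end{equation}
We prove that, if $\tau<1$, then for every $b$ and $x^0$ the method reaches $x^*$ in at most $C_\tau n$ steps and
\begin{equation}\label{eq:new}
\|x^k-x^*\|\le(C_\tau s_k)^k\,\|x^0-x^*\|,\qquad k=1,2,\ldots,
\end{equation}
where $C_\tau$ depends only on $\tau$. The condition $\tau<1$ holds when $\|T^{-1}\|<1/\sqrt3$, and also when the Frobenius norm of $T^{-1}$ is less than $1$. Since \eqref{eq:newtonT} is finite whenever it converges, the point of \eqref{eq:new} is its uniformity in $n$, $b$ and $x^0$: any decay of the singular values to zero gives a superlinear bound, valid from the first step. We show that \eqref{eq:new} is optimal, up to the constant, for \emph{every} prescribed sequence of singular values. For sequences that tend to zero and are not summable, we find the asymptotically best constant, which is $1$. The results are then applied to the problem
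\begin{equation}\label{eq:qp}
\text{Minimize }\ \tfrac12x^\top Qx+x^\top\tilde b\qquad\text{subject to }\ x\in\R^n_+,
\end{equation}
with $Q$ symmetric and positive definite.

Bounds of the form \eqref{eq:new} go back to Winther's analysis of conjugate gradients \cite{Winther}, whose use of the arithmetic-geometric mean inequality we borrow. Explicit superlinear rates for quasi-Newton methods are given in \cite{RN}. Those methods accumulate information about the matrix, whereas \eqref{eq:newtonT} has no memory. Here the acceleration occurs because the components corrected at different steps form nearly orthogonal vectors. A one-dimensional precursor is Radzik's trade-off between the decrease of the residual and that of the slope in Newton's method \cite{Radzik}. To our knowledge, neither the condition $\tau<1$ nor a rate in terms of $s_k$ has appeared before for \eqref{eq:newtonT}.

Section~\ref{sec:pre} collects the matrix inequalities that we need. Section~\ref{sec:main} contains the convergence theorems and the lower bound for \eqref{eq:pwls}. Problem \eqref{eq:qp} is the subject of Section~\ref{sec:qp}, iteration counts are derived in Section~\ref{sec:count}, and Section~\ref{sec:con} records what remains open.

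\subsection{Notations and preliminaries}\label{sec:pre}
We write $\lng\cdot,\cdot\rng$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\delta_1,\dots,\delta_n$ for the canonical basis. The cyclic shift $S$ is defined by $S\delta_i=\delta_{i+1}$ for $i<n$ and $S\delta_n=\delta_1$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. If $A\succeq0$, then $\|u\|_A:=\lng u,Au\rng^{1/2}$. We often use that $\|E\|<1$ implies that $\I+E$ is invertible, with $\|(\I+E)^{-1}\|\le1/(1-\|E\|)$.

\begin{lemma}\label{l:res}
Let $H\succeq0$ with $\|H\|<1$, and let $\|C\|\le1$. Define
\[
G:=H(\I+CH)^{-1},\qquad\Phi:=H(\I-H)^{-1},\qquad\Psi:=H(\I+H)^{-1}.
\]
Then $|\lng v,Gu\rng|\le\|u\|_\Phi\|v\|_\Phi$ and $\lng u,Gu\rng\ge\lng u,\Psi u\rng$ for all $u,v\in\R^n$.
\end{lemma}
\begin{proof}
Put $h=(\I+CH)^{-1}u$, $z=CHh$ and $w=(H-H^2)^{1/2}h$. Then $u=h+z$, $\|z\|\le\|Hh\|$ and $Gu=Hh=\Phi^{1/2}w$. Hence
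\[
\|w\|^2=\lng h,Hh\rng-\|Hh\|^2\le\lng h+z,Hh\rng=\lng\Phi^{1/2}u,w\rng .
\]
Thus $\|w\|\le\|u\|_\Phi$, and the first inequality follows from $\lng v,Gu\rng=\lng\Phi^{1/2}v,w\rng$. For the second, take coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. Then
\begin{align*}
\lng u,Gu\rng-\lng u,\Psi u\rng&=\sum_i\frac{\lambda_i}{1+\lambda_i}(h_i+z_i)(\lambda_ih_i-z_i)\\
&=\frac12\left(\|Hh\|^2-\|z\|^2\right)+\frac12\sum_i\frac{1-\lambda_i}{1+\lambda_i}(\lambda_ih_i-z_i)^2\ge0.\qedhere
\end{align*}
\end{proof}

The next lemma combines Selberg's form of Bessel's inequality (see \cite{Bombieri}) with Ky Fan's maximum principle (see \cite{Bhatia}).

\begin{lemma}\label{l:fan}
Let $A\succeq0$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_n$, and set $\alpha_j=0$ for $j>n$. Let $u^1,\dots,u^k\in\R^n$ be unit vectors and $\beta_j:=\sum_{l=1}^k|\lng u^j,u^l\rng|$. Then
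\[
\sum_{j=1}^k\frac{\|u^j\|_A^2}{\beta_j}\le\alpha_1+\dots+\alpha_k .
\]
\end{lemma}
\begin{proof}
From $2|c_jc_l|\le c_j^2+c_l^2$ we get $\|\sum_jc_ju^j\|^2\le\sum_j\beta_jc_j^2$. So the matrix $U$ with columns $u^j/\sqrt{\beta_j}$ has norm at most $1$. Let $v^i$ be orthonormal eigenvectors of $A$ for the eigenvalues $\alpha_i$, and put $p_i=\|U^\top v^i\|^2$. Then $0\le p_i\le1$ and $\sum_ip_i=\sum_j1/\beta_j\le k$. The left-hand side equals $\sum_i\alpha_ip_i$, which under these constraints is at most $\alpha_1+\dots+\alpha_k$.
\end{proof}

For the lower bounds we use a special case of the Schur--Horn theorem \cite{Horn}.

\begin{theorem}[Horn]\label{th:horn}
Any real numbers $\lambda_1,\dots,\lambda_m$ are the eigenvalues of a real symmetric $m\times m$ matrix whose diagonal entries all equal $(\lambda_1+\dots+\lambda_m)/m$.
\end{theorem}

\section{The semi-smooth Newton method for the piecewise linear system}\label{sec:main}
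With $M=T^{-1}$ and $d=T^{-1}b$, the system \eqref{eq:pwls} and the iteration \eqref{eq:newtonT} become
\begin{equation}\label{eq:newton}
x+Mx^+=d,\qquad\qquad[\I+MP(x^k)]x^{k+1}=d,\quad k=0,1,\ldots .
\end{equation}
We work with \eqref{eq:newton} and allow $M$ to be singular, which will be useful in Section~\ref{sec:qp}. From now on $\sigma_j$ denotes the singular values of $M$, the numbers $\tau$ and $s_k$ are given by \eqref{eq:tau}, and $\sigma_1<1$ is assumed. As in \cite{BBFN}, the map $x\mapsto d-Mx^+$ is then a contraction and $\|MP(x)\|<1$. So the solution $x^*$ exists and is unique, and $\{x^k\}$ is well defined. If $x^k=x^*$, then $x^{k+1}=x^*$. The rates will be expressed through the means
\[
\mu_k:=\frac1k\sum_{j=1}^k\frac{\sigma_j}{1-\sigma_j},\qquad\nu_k:=\frac1k\sum_{j=1}^k\frac{\sigma_j}{1+\sigma_j},
\]
which satisfy $s_k/2\le\nu_k\le s_k\le\mu_k\le s_k/(1-\sigma_1)$. The factor in \eqref{eq:old} is $\mu_1$.

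Fix a polar decomposition $M=OH$, with $O$ orthogonal and $H\succeq0$, and let $\Phi=H(\I-H)^{-1}$. The eigenvalues of $\Phi$ are $\sigma_j/(1-\sigma_j)$. For $k\ge0$ define
\[
e^k:=x^k-x^*,\qquad y^{k+1}:=P(x^k)x^{k+1},\qquad y^*:=(x^*)^+,\qquad h^{k+1}:=y^{k+1}-y^* .
\]
Then $x^{k+1}=d-My^{k+1}$, $x^*=d-My^*$ and $e^{k+1}=-Mh^{k+1}$.

We call an index $i$ \emph{misclassified} at step $k$ if exactly one of $x_i^k$ and $x_i^*$ is positive. Let $Z_k$ be the set of indices that are misclassified at step $k$ but not at step $k+1$, so that $Z_k\cap Z_{k+1}=\emptyset$. Define $r^k\in\R^n$ and an orthogonal diagonal matrix $\Sigma$ by
\[
r_i^k:=\begin{cases}|x_i^*|,&i\in Z_k,\\0,&i\notin Z_k,\end{cases}\qquad\qquad\Sigma:=\I-2P(x^*).
\]

\begin{lemma}\label{l:err}
The following statements hold for every $k\ge0$.
\begin{itemize}
\item[(a)] $r_i^k\le|e_i^k|$ for all $i$, and $\|r^k\|^2\le\lng\Sigma r^k,e^k\rng$.
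\item[(b)] $|h_i^{k+1}+r_i^k|\le|e_i^{k+1}|$ for all $i$.
\item[(c)] $\|h^{k+1}\|\le\|r^k\|/(1-\sigma_1)$, and $|\lng v,e^{k+1}\rng|\le\|O^\top v\|_\Phi\|r^k\|_\Phi$ for all $v\in\R^n$. In particular, $\|e^{k+1}\|\le\sqrt{\mu_1}\,\|r^k\|_\Phi\le\mu_1\|r^k\|$.
\end{itemize}
\end{lemma}
\begin{proof}
If $i$ is misclassified at step $k$, then $(\Sigma e^k)_i=|x_i^k|+|x_i^*|$. This gives (a).

For (b), write $h^{k+1}=P(x^k)e^{k+1}+[P(x^k)-P(x^*)]x^*$. The $i$-th component of the last term is $-|x_i^*|$ if $i$ is misclassified at step $k$, and $0$ otherwise. Hence $h_i^{k+1}+r_i^k=(P(x^k)e^{k+1})_i$, unless $i$ is misclassified at both steps $k$ and $k+1$. In that case $r_i^k=0$ and $P(x^k)_{ii}=P(x^{k+1})_{ii}$. So $h_i^{k+1}=(x_i^{k+1})^+-(x_i^*)^+$, and (b) holds again.

By (b), there is a diagonal matrix $D$ with $\|D\|\le1$ and $h^{k+1}+r^k=De^{k+1}=-DOHh^{k+1}$. Therefore
\[
h^{k+1}=-(\I+DOH)^{-1}r^k,\qquad e^{k+1}=OH(\I+DOH)^{-1}r^k .
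\]
The first identity gives the bound on $h^{k+1}$. The rest of (c) follows from the second identity, Lemma~\ref{l:res} with $C=DO$, and $\|\Phi\|=\mu_1$.
\end{proof}

We first weaken the hypothesis $\sigma_1<1/2$. Beyond this value a single step can increase the error, so the proof contracts the diameter of the whole tail of $\{y^k\}$ instead.

\begin{theorem}\label{th:conv}
Assume that $\tau^2=\sigma_1^2+\sigma_2^2+\sigma_3^2<1$. Then, for all $d,x^0\in\R^n$, the sequence $\{x^k\}$ converges to $x^*$ and
\begin{equation}\label{eq:conv}
\|x^l-x^*\|\le\frac{\tau^{\,l-j}}{(1-\tau)^2}\,\|x^j-x^*\|,\qquad 0\le j\le l .
\end{equation}
\end{theorem}
\begin{proof}
Set $x^\infty=x^*$, $y^\infty=y^*$ and $\infty+1=\infty$. Then $y^{j+1}=P(x^j)x^{j+1}$ and $x^j=d-My^j$ for $1\le j\le\infty$. For $k\ge1$, let $\Delta_k$ be the diameter of $\{y^j:k\le j\le\infty\}$. This set is finite, because $P(x)$ takes finitely many values. We claim that
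\begin{equation}\label{eq:diam}
\Delta_{k+1}\le\tau\Delta_k .
\end{equation}
Fix $k\le j,l\le\infty$. For each $i$, let $J_i$ be the smallest interval containing $x_i^j$, $x_i^{j+1}$, $x_i^l$ and $x_i^{l+1}$, and let $\omega_i$ be its length. If neither $x_i^j$ nor $x_i^l$ is positive, then $y_i^{j+1}=y_i^{l+1}=0$. If both are positive, then $y_i^{j+1}=x_i^{j+1}$ and $y_i^{l+1}=x_i^{l+1}$. If exactly one is positive, then $0\in J_i$, so $y_i^{j+1}$ and $y_i^{l+1}$ both lie in $J_i$. In all three cases,
\[
|y_i^{j+1}-y_i^{l+1}|\le\omega_i .
\]
The differences of the four points $y^j,y^{j+1},y^l,y^{l+1}$ span a subspace $E$ with an orthonormal basis $v^1,\dots,v^m$, where $m\le3$. For each $i$ we have $\omega_i=|(Mv)_i|$, where $v$ is one of these differences. Since $v\in E$ and $\|v\|\le\Delta_k$, the Cauchy--Schwarz inequality gives $\omega_i^2\le\Delta_k^2\sum_{p=1}^m(Mv^p)_i^2$. Summing over $i$ and using Lemma~\ref{l:fan} with $A=M^\top M$, we obtain
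\[
\|y^{j+1}-y^{l+1}\|^2\le\Delta_k^2\sum_{p=1}^m\|Mv^p\|^2\le\tau^2\Delta_k^2 ,
\]
which proves \eqref{eq:diam}.

The triangle inequality through $y^*$ gives $\Delta_k\le\|h^k\|+\Delta_{k+1}$. By \eqref{eq:diam}, it follows that $\Delta_k\le\|h^k\|/(1-\tau)$. Now let $0\le j<l$. Since $\sigma_1\le\tau$, parts (c) and (a) of Lemma~\ref{l:err} yield
\[
\|e^l\|\le\sigma_1\Delta_l\le\tau^{\,l-j}\Delta_{j+1}\le\frac{\tau^{\,l-j}}{1-\tau}\|h^{j+1}\|\le\frac{\tau^{\,l-j}}{(1-\tau)^2}\|e^j\|.
\]
The case $l=j$ is trivial.
\end{proof}

\begin{example}
Let $v\ne0$. Suppose that $T^{-1}v=-0.9\,v$ and that $T^{-1}$ maps $v^\perp$ onto itself with norm at most $0.3$. Then $\tau^2\le0.99$, so Theorem~\ref{th:conv} applies in every dimension. Here $\|T^{-1}\|=0.9$ and $T$ is not positive definite. Moreover, $A=-(2T+\I)^{-1}$ has the eigenvalue $9/11$, so every induced norm of $A$ and the spectral radius of $|A|$ are at least $9/11$.
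\end{example}

The bound $1$ on $\tau$ cannot be increased, even if $\tau$ is replaced by the Frobenius norm: for $n=1$ and $T=b=-1$, equation \eqref{eq:pwls} has no solution. Nor can $\tau$ be replaced by $\sigma_1$, as the following circulant example, of the kind used in \cite{BG}, shows.

\begin{example}\label{ex:cycle}
Let $n=3$, $M=\frac59(S-\I)$ and $d=-(1,1,1)^\top$, so that $\sigma_1=5\sqrt3/9<1$. If $x^0=\delta_1$, then $x^1=(-9/4,\,1/4,\,-1)^\top$, and by symmetry $x^{k+1}=Sx^k$ for all $k\ge1$. No component of these iterates vanishes, so the cycle survives a small perturbation that makes $M$ nonsingular.
\end{example}

We turn to the rate. The next proposition bounds the \emph{sum} of $k$ successive contraction factors, in terms of the angles between the vectors $r^j$.

\begin{proposition}\label{pr:key}
Let $k\ge1$ and suppose that $x^{k+1}\ne x^*$. Then $r^0,\dots,r^k$ are nonzero. For $1\le j\le k$ put
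\[
u^j:=\frac{r^j}{\|r^j\|},\qquad\beta_j:=\sum_{l=1}^k|\lng u^j,u^l\rng|,\qquad\gamma_j:=\|u^j\|_\Phi\,\|O^\top\Sigma u^j\|_\Phi .
\]
Then consecutive vectors $u^j$ and $u^{j+1}$ are orthogonal, and
\begin{gather}
0\le\lng u^j,u^l\rng\le\|r^l\|/\|r^j\|,\qquad1\le j<l\le k,\label{eq:gram}\\
\|e^{l+1}\|\le\mu_1\,\gamma_{j+1}\cdots\gamma_l\,\|r^j\|,\qquad0\le j\le l\le k,\label{eq:prod}\\
\sum_{j=1}^k\frac{\gamma_j}{\beta_j}\le k\mu_k ,\label{eq:sum}
\end{gather}
where an empty product equals $1$. Consequently,
\begin{equation}\label{eq:key}
\|e^{k+1}\|\le\mu_1\left(\mu_k\,\frac{\beta_1+\dots+\beta_k}{k}\right)^k\|e^0\| .
\end{equation}
\end{proposition}
\begin{proof}
If $r^j=0$, then $x^{j+1}=x^*$ by Lemma~\ref{l:err}(c), which proves the first assertion. Orthogonality follows from $Z_j\cap Z_{j+1}=\emptyset$. Also $\lng r^j,r^l\rng=\sum_{i\in Z_j\cap Z_l}(x_i^*)^2\le\|r^l\|^2$, which gives \eqref{eq:gram}.

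For $1\le j\le k$, parts (a) and (c) of Lemma~\ref{l:err} imply
\[
\|r^j\|\le\lng\Sigma u^j,e^j\rng\le\|O^\top\Sigma u^j\|_\Phi\,\|r^{j-1}\|_\Phi .
\]
Multiplying by $\|u^j\|_\Phi$ gives $\|r^j\|_\Phi\le\gamma_j\|r^{j-1}\|_\Phi$. Iterating this, and using $\|e^{l+1}\|\le\sqrt{\mu_1}\|r^l\|_\Phi$ and $\|r^j\|_\Phi\le\sqrt{\mu_1}\|r^j\|$, we get \eqref{eq:prod}.

The matrix $\Phi'=\Sigma O\Phi O^\top\Sigma$ has the same eigenvalues as $\Phi$, and $2\gamma_j\le\|u^j\|_\Phi^2+\|u^j\|_{\Phi'}^2$. Hence \eqref{eq:sum} follows from Lemma~\ref{l:fan} applied to $\Phi$ and to $\Phi'$.

Finally, take $j=0$ and $l=k$ in \eqref{eq:prod}, and use $\|r^0\|\le\|e^0\|$. Writing $\prod_j\gamma_j=\prod_j(\gamma_j/\beta_j)\prod_j\beta_j$ and applying the arithmetic-geometric mean inequality to both products, we obtain \eqref{eq:key} from \eqref{eq:sum}.
\end{proof}

By \eqref{eq:gram}, linear convergence forces the vectors $u^j$ to be nearly orthogonal. Thus every linear rate improves itself, whatever hypothesis it was derived from.

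\begin{theorem}\label{th:rate}
Assume that $\sigma_1<1$ and that, for some $c\ge1$ and $0\le\theta<1$,
\begin{equation}\label{eq:lin}
\|x^l-x^*\|\le c\,\theta^{\,l-j}\|x^j-x^*\|,\qquad0\le j\le l .
\end{equation}
Let $K\ge1+2c\mu_1/(1-\theta)$. Then
\begin{equation}\label{eq:rate}
\|x^{k+1}-x^*\|\le\mu_1\Big(\mu_k\min\{K,\;1+K^2\mu_k\}\Big)^k\,\|x^0-x^*\|,\qquad k=1,2,\ldots,
\end{equation}
and $x^{k+1}=x^*$ whenever $k>Kn$. In particular, if $\tau<1$, these conclusions hold for all $d,x^0\in\R^n$ with $K=1+2\tau/(1-\tau)^4$.
\end{theorem}
\begin{proof}
We may suppose that $x^{k+1}\ne x^*$ and use Proposition~\ref{pr:key}. Let $j\ge1$ and $j+2\le l\le k$. By \eqref{eq:gram} and Lemma~\ref{l:err}(a), $\lng u^j,u^l\rng\le\|e^l\|/\|r^j\|$. By \eqref{eq:prod}, $\|e^{j+1}\|\le\mu_1\|r^j\|$ and $\|e^{j+2}\|\le\mu_1\gamma_{j+1}\|r^j\|$. Applying \eqref{eq:lin} from step $j+1$ and from step $j+2$, we find
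\[
\lng u^j,u^l\rng\le c\mu_1\theta^{\,l-j-1}\qquad\text{and}\qquad\lng u^j,u^l\rng\le c\mu_1\theta^{\,l-j-2}\gamma_{j+1}.
\]
Since consecutive vectors are orthogonal, the first bound gives $\beta_j\le K$ for every $j$. Hence $\sum_j\gamma_j\le Kk\mu_k$ by \eqref{eq:sum}. The second bound now gives
\[
\sum_{j=1}^k\beta_j\le k+\frac{2c\mu_1}{1-\theta}\sum_{j=1}^k\gamma_j\le k\,(1+K^2\mu_k).
\]
Substituting these two estimates for the $\beta_j$ into \eqref{eq:key} proves \eqref{eq:rate}. Lemma~\ref{l:fan} with $A=\I$ shows that $k/K\le\sum_j1/\beta_j\le n$, so $x^{k+1}\ne x^*$ is possible only for $k\le Kn$. The last assertion follows from Theorem~\ref{th:conv} and $\mu_1\le\tau/(1-\tau)$.
\end{proof}

Theorem~\ref{th:rate} also covers every symmetric positive definite $T$ with $\|T^{-1}\|<1$, since \eqref{eq:lin} then holds with $c=1$ and $\theta=\sigma_1$ by \cite[Theorem 3.3]{ABH2}. Under the hypothesis of \cite{BBFN}, including its endpoint, the constants are small. The following bound should be compared with the factor $\mu_1^{k+1}$ obtained from \eqref{eq:old}.

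\begin{corollary}\label{c:half}
Assume that $\sigma_1\le1/2$, and let $\vartheta:=\sigma_1/(1-\sigma_1^2)\le2/3$. Then, for all $d,x^0\in\R^n$, we have $x^{n+1}=x^*$ and
\[
\|x^{k+1}-x^*\|\le\mu_1\Big(\min\big\{\vartheta,\ \tfrac{11}{3}\mu_k\big\}\Big)^k\,\|x^0-x^*\|,\qquad k=1,2,\ldots .
\]
\end{corollary}
\begin{proof}
Let $\zeta$ and $\xi$ be the norms of the restrictions of $e^{j+1}$ to $Z_j$ and to its complement. From $\|e^{j+1}\|\le\sigma_1\|h^{j+1}\|$ and Lemma~\ref{l:err}(b) we get $\xi^2+\zeta^2\le\sigma_1^2\big(\xi^2+(\zeta+\|r^j\|)^2\big)$. Maximizing over $\zeta$,
\[
(1-\sigma_1^2)\xi^2\le\sigma_1^2(\zeta+\|r^j\|)^2-\zeta^2\le\frac{\sigma_1^2}{1-\sigma_1^2}\|r^j\|^2 .
\]
As $Z_{j+1}$ is disjoint from $Z_j$, Lemma~\ref{l:err}(a) gives $\|r^{j+1}\|\le\xi\le\vartheta\|r^j\|$. Hence $\|e^{k+1}\|\le\mu_1\vartheta^k\|e^0\|$. If $x^{k+1}\neq x^*$, then \eqref{eq:gram} gives $\beta_j\le1+2\vartheta^2/(1-\vartheta)\le11/3$, and the other bound follows from \eqref{eq:key}.

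For termination we show, in the spirit of \cite{GBRS,RR}, that each step settles one index for good. Suppose that $r^j\ne0$ and that every index in its support belongs to the support of a later $r^l$. Necessarily $l\ge j+2$, so
\[
\|r^j\|^2\le\sum_{l\ge j+2}\|r^l\|^2\le\frac{\vartheta^4}{1-\vartheta^2}\|r^j\|^2\le\frac{16}{45}\|r^j\|^2,
\]
a contradiction. Thus at most $n$ of the vectors $r^j$ are nonzero. One of $r^0,\dots,r^n$ vanishes, and so $x^{n+1}=x^*$.
\end{proof}

To show that the rate is optimal, we build systems in which the first misclassified index advances by at most one position per step.

\begin{lemma}\label{l:chain}
Let $\|M\|<1$, $1\le k\le n$ and $\alpha,\beta>0$. Suppose that, for every diagonal matrix $P$ with entries in $\{0,1\}$, the matrix $N=M(\I+PM)^{-1}$ satisfies
\[
N_{i+1,i}\ge\alpha,\qquad|N_{i+1,l}|\le\beta,\qquad1\le i\le k,\quad i<l\le n,
\]
where row $n+1$ means row $1$. Put
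\[
t=\frac{\alpha}{1+\alpha+\beta},\qquad d=-(1,t,\dots,t^{n-1})^\top,\qquad x^0=d+\frac{\delta_1}{1-t}.
\]
Then $x^*=d$ and $\|x^j-x^*\|\ge t^j\|x^0-x^*\|$ for $j=1,\dots,k$.
\end{lemma}
\begin{proof}
Since $d^+=0$, we have $x^*=d$. With $P=P(x^j)$, the iteration \eqref{eq:newton} gives
\[
e^{j+1}=-(\I+MP)^{-1}MPd=-NPd .
\]
Let $j<k$ and suppose that $x^j$ has a positive component, the first of them having index $i\le j+1$. This is true for $j=0$. Then
\[
e_{i+1}^{j+1}\ge t^{i-1}\Big(\alpha-\frac{\beta t}{1-t}\Big)=\frac{t^i}{1-t}\ge t^{j+1}\|e^0\| .
\]
If $j+1<k$, then $i+1\le n$ and $x_{i+1}^{j+1}=e_{i+1}^{j+1}-t^i>0$. So the supposition holds for $j+1$, and the lemma follows by induction.
\end{proof}

\begin{theorem}\label{th:lower}
Let $1>\sigma_1\ge\dots\ge\sigma_n>0$ be arbitrary and let $1\le k\le n$. There exist $T\in\R^{n\times n}$, $b\in\R^n$ and $x^0\ne x^*$ such that $T^{-1}$ has singular values $\sigma_1,\dots,\sigma_n$ and
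\[
\|x^k-x^*\|\ge\left(\frac{\nu_k}{1+2\nu_k/(1-\sigma_1)}\right)^k\|x^0-x^*\| .
\]
\end{theorem}
\begin{proof}
Put $\psi_j=\sigma_j/(1+\sigma_j)$. By Theorem~\ref{th:horn} there is a symmetric $k\times k$ matrix with eigenvalues $\psi_1,\dots,\psi_k$ and constant diagonal $\nu_k$. Let $\Psi$ be its direct sum with $\diag(\psi_{k+1},\dots,\psi_n)$. Then $\Psi_{ii}\le\nu_k$ for all $i$, with equality for $i\le k$.

The matrix $H=\Psi(\I-\Psi)^{-1}$ has eigenvalues $\sigma_1,\dots,\sigma_n$, and $\Psi=H(\I+H)^{-1}$. Moreover, $\Phi=H(\I-H)^{-1}$ satisfies $\kappa\Psi\succeq\Phi$, where $\kappa=(1+\sigma_1)/(1-\sigma_1)$. Let $M=SH$ and $T=M^{-1}$. In Lemma~\ref{l:chain} we then have $N=SG$ with $G=H(\I+PSH)^{-1}$, so that $N_{i+1,l}=G_{il}$. Lemma~\ref{l:res} gives
\[
G_{ii}\ge\Psi_{ii}=\nu_k\quad(i\le k),\qquad|G_{il}|\le\sqrt{\Phi_{ii}\Phi_{ll}}\le\kappa\nu_k .
\]
It remains to apply Lemma~\ref{l:chain} with $\alpha=\nu_k$ and $\beta=\kappa\nu_k$, to set $b=Td$, and to note that $1+\kappa=2/(1-\sigma_1)$.
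\end{proof}

The case $k=n$ shows that the count $n+1$ in Corollary~\ref{c:half} is attained for every choice of positive singular values with $\sigma_1\le 1/2$.

Now fix an infinite sequence $\sigma_1\ge\sigma_2\ge\dots>0$ with $\tau<1$, and compute $s_k$, $\mu_k$ and $\nu_k$ from it. Define the \emph{worst-case average contraction factor}
\[
R_k:=\sup\left(\frac{\|x^k-x^*\|}{\|x^0-x^*\|}\right)^{1/k},
\]
where the supremum is over all $n$, all $T\in\R^{n\times n}$ whose inverse has singular values $\sigma_1,\dots,\sigma_n$, all $b$ and all $x^0\ne x^*$.

\begin{corollary}\label{c:sharp}
Let $K=1+2\tau/(1-\tau)^4$. For every $k\ge1$,
\[
\frac{1-\sigma_1}{4}\,s_k\le R_k\le\frac{3K}{1-\sigma_1}\,s_k .
\]
If $\sigma_j\to0$ and $\sum_j\sigma_j=\infty$, then $R_k/s_k\to1$. If $\sum_j\sigma_j<\infty$, then
\[
\sum_{j=1}^\infty\frac{\sigma_j}{1+\sigma_j}\le\liminf_{k\to\infty}kR_k\le\limsup_{k\to\infty}kR_k\le\sum_{j=1}^\infty\frac{\sigma_j}{1-\sigma_j}.
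\]
\end{corollary}
\begin{proof}
Truncating the sequence after $n$ terms increases neither $\tau$ nor $\mu_k$. Lemma~\ref{l:err} gives $R_1\le\mu_1$. For $k\ge2$ we have $\mu_1\le k\mu_k$ and $\mu_{k-1}\le k\mu_k/(k-1)$, whence $\mu_1\mu_{k-1}^{k-1}\le3k\mu_k^k$. Thus Theorems~\ref{th:rate} and~\ref{th:lower} yield
\begin{equation}\label{eq:two}
\frac{\nu_k}{1+2\nu_k/(1-\sigma_1)}\le R_k\le(3k)^{1/k}\min\{K,\,1+K^2\mu_{k-1}\}\,\mu_k ,
\end{equation}
where the left inequality also holds for $k=1$. The first assertion follows from $s_k/2\le\nu_k\le\sigma_1$, $\mu_k\le s_k/(1-\sigma_1)$ and $(3k)^{1/k}\le3$.

If $\sigma_j\to0$, then $\mu_k$ and $\nu_k$ tend to $0$, and \eqref{eq:two} becomes $(1-o(1))\nu_k\le R_k\le(1+o(1))\mu_k$. This settles the summable case. In the divergent case, the Stolz--Ces\`aro theorem gives $\mu_k/s_k\to1$ and $\nu_k/s_k\to1$.
\end{proof}

The upper bound in this proof does not use positivity of the $\sigma_j$. It therefore proves \eqref{eq:new} for every matrix $M$ with $\tau<1$, with $C_\tau=3K/(1-\tau)$. By Theorem~\ref{th:rate}, the number of steps is at most $Kn+2\le C_\tau n$.

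\section{Application to quadratic programming}\label{sec:qp}
Let $Q$ be symmetric and positive definite. By \cite[Proposition 4]{BBFN}, if $x^*$ solves $[Q-\I]x^++x=-\tilde b$, then $(x^*)^+$ solves \eqref{eq:qp}. The semi-smooth Newton method for this equation,
\begin{equation}\label{eq:newtonQ}
\big([Q-\I]P(x^k)+\I\big)x^{k+1}=-\tilde b,
\end{equation}
is \eqref{eq:newton} with $M=Q-\I$ and $d=-\tilde b$. The numbers $\sigma_j$ are now the distances from the eigenvalues of $Q$ to $1$, in decreasing order. Linear convergence for $\|Q-\I\|<1/2$ is \cite[Theorem 4]{BBFN}.

\begin{theorem}\label{th:qp}
Assume that $\sigma_1^2+\sigma_2^2+\sigma_3^2<1$. For all $\tilde b$ and $x^0$, the sequence \eqref{eq:newtonQ} reaches, in at most $C_\tau n$ steps, a point $x^*$ such that $(x^*)^+$ solves \eqref{eq:qp}. It satisfies \eqref{eq:new}, \eqref{eq:conv} and \eqref{eq:rate}, with $K=1+2\tau/(1-\tau)^4$. If $\|Q-\I\|\le1/2$, the conclusions of Corollary~\ref{c:half} hold as well.
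\end{theorem}
\begin{proof}
Apply the results of Section~\ref{sec:main} to $M=Q-\I$, which need not be invertible.
\end{proof}

\begin{remark}
The error need not decrease at every step. For $n=1$, $Q=1/4$, $\tilde b=1$ and $x^0=1$, we have $x^*=-1$ and $x^1=-4$. This also shows that the one-step factor $\|Q-\I\|$ stated in the arXiv version of \cite[Theorem 4.3]{ABH2} requires a further hypothesis, such as positive definiteness of $Q-\I$.
\end{remark}

The matrices in Theorem~\ref{th:lower} are in general not symmetric. The next theorem shows that symmetry does not change the order of the worst-case rate.

\begin{theorem}\label{th:qplower}
Let $1>\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\sigma_1>0$, and let $k\ge1$ satisfy $2k+2\le n$. There exist a symmetric positive definite $Q\in\R^{n\times n}$, a vector $\tilde b$ and a point $x^0\ne x^*$ such that $Q-\I$ has singular values $\sigma_1,\dots,\sigma_n$ and
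\[
\|x^k-x^*\|\ge(s_k/312)^k\,\|x^0-x^*\| .
\]
\end{theorem}
\begin{proof}
Let $m=k+1$ and $\nu=\frac1m\max\{\sigma_1,\sum_{j=1}^m\sigma_{4j-1}\}<1$, with $\sigma_j=0$ for $j>n$. Since $ks_k\le2\sigma_1+4\sum_{j=1}^m\sigma_{4j-1}\le6m\nu$, we have $\nu\ge s_k/12$. We first find a symmetric $B\in\R^{m\times m}$, with singular values $\sigma_i(B)$, such that for all indices
\begin{equation}\label{eq:B}
B_{i+1,i}\ge\frac\nu{10},\qquad|B_{il}|\le\frac\nu5,\qquad\|B\delta_i\|\le\frac{\sqrt\nu}5,\qquad\|B\|\le\frac15,\qquad\sigma_i(B)\le\sigma_{2i-1}.
\end{equation}
If $m\nu=\sigma_1$, the matrix with all entries equal to $\nu/10$ will do. Otherwise, Theorem~\ref{th:horn} provides $H\succeq0$ with eigenvalues $\sigma_3,\sigma_7,\dots,\sigma_{4m-1}$ and constant diagonal $\nu$. Conjugating by a diagonal matrix of signs, chosen successively, we may assume that $H_{i+1,i-1}\ge0$ for $1<i<m$. Define $L\delta_i=\delta_{i+1}$ for $i<m$, $L\delta_m=0$, and
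\[
B=\tfrac1{10}(LH+HL^\top).
\]
Then $10B_{il}=H_{i-1,l}+H_{i,l-1}$, where entries with an index $0$ are read as zero. Since $|H_{il}|\le\nu$, $\|H\delta_i\|^2\le H_{ii}=\nu$ and $\|H\|<1$, the first four properties hold. The last follows from Weyl's inequality $\sigma_{2j-1}(X+Y)\le\sigma_j(X)+\sigma_j(Y)$ (see \cite{Bhatia}), which gives $\sigma_{2j}(B)\le\sigma_{2j-1}(B)\le\sigma_{4j-1}$.

For a diagonal matrix $P$ with entries in $\{0,1\}$, we have
\[
B(\I+PB)^{-1}=B-B(\I+PB)^{-1}PB .
\]
By \eqref{eq:B}, each entry of the last term has modulus at most $\frac{\nu}{25}\cdot\frac54=\frac\nu{20}$. So Lemma~\ref{l:chain} applies to $B$ with $\alpha=\nu/20$ and $\beta=\nu/4$, for which $t=\nu/(20+6\nu)\ge s_k/312$.

It remains to embed $B$ in a matrix with the prescribed singular values. Write $B=U\diag(\lambda_1,\dots,\lambda_m)U^\top$, with $U$ orthogonal and $|\lambda_i|\le\sigma_{2i-1}$. For a suitable sign $\epsilon_i$, the number $\lambda_i$ lies between $\epsilon_i\sigma_{2i-1}$ and $-\epsilon_i\sigma_{2i}$. Hence it is the first diagonal entry of a symmetric $2\times2$ matrix with these two eigenvalues. Place this matrix in rows and columns $i$ and $m+i$, for $i=1,\dots,m$, put $\sigma_{2m+1},\dots,\sigma_n$ in the remaining diagonal positions, and conjugate by $U\oplus\I$. The resulting symmetric matrix $M$ has singular values $\sigma_1,\dots,\sigma_n$ and leading block $B$, and $Q=\I+M$ is positive definite.

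Extend the vectors $d$ and $x^0$ of Lemma~\ref{l:chain} by $n-m$ components equal to $-\Lambda<0$, and set $\tilde b=-d$. Then $x^*=d$ and $\|x^0-x^*\|$ is unchanged. As long as the added components of $x^j$ are negative, the first $m$ components of $x^{j+1}$ are those of the Newton sequence for $B$, and $P(x^j)x^{j+1}$ does not depend on $\Lambda$. Since $x^{j+1}=d-MP(x^j)x^{j+1}$, for large $\Lambda$ the added components stay negative during the first $k$ steps. Therefore $\|x^k-x^*\|\ge t^k\|x^0-x^*\|$.
\end{proof}

\section{Iteration counts}\label{sec:count}
The estimate \eqref{eq:old} guarantees a relative error $\varepsilon$ after a number of steps proportional to $\log(1/\varepsilon)$. When the singular values decay polynomially, the true worst-case number is of smaller order, and its leading term can be determined.

\begin{proposition}
Let $\sigma_j=\sigma_1j^{-p}$, with $p>0$ and $0<\tau<1$. Let $k(\varepsilon)$ be the least $k$ such that $R_k^k\le\varepsilon$. Then, as $\varepsilon\to0$,
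\[
k(\varepsilon)=\frac{1+o(1)}{\min\{p,1\}}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\]
The same formula holds if the supremum defining $R_k$ is restricted to the systems arising from \eqref{eq:qp}.
\end{proposition}
\begin{proof}
Put $q=\min\{p,1\}$, so that $\log(1/s_k)\sim q\log k$. In both cases $R_k/s_k$ stays between positive constants, by Corollary~\ref{c:sharp} and Theorem~\ref{th:qplower}. Hence $\log R_k^{-k}\sim qk\log k$, and $k(\varepsilon)\to\infty$ as $\varepsilon\to0$. For $k=k(\varepsilon)$ we have $R_k^k\le\varepsilon<R_{k-1}^{k-1}$. Thus $qk\log k\sim\log(1/\varepsilon)$, which gives the formula.
\end{proof}

The gain is visible at ordinary tolerances. Let $\sigma_j=0.45\,j^{-2}$ and $\varepsilon=10^{-10}$. The factor in \eqref{eq:old} is $9/11$, which guarantees this accuracy after $115$ steps. On the other hand, $\frac{11}{3}k\mu_k\le4.2$ for all $k$ and $(4.2/17)^{17}<10^{-10}$. So Corollary~\ref{c:half} guarantees it after $18$ steps, in every dimension.

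\section{Conclusions}\label{sec:con}
We have shown that a bound on the three largest singular values of $T^{-1}$ suffices for global convergence of the semi-smooth Newton method, and that the mean of the $k$ largest determines its worst-case behavior over $k$ steps. The second fact holds, up to constants, for quadratic programs too. It implies that the uniform rate is superlinear exactly when the singular values tend to zero, and that decay beyond summability does not improve the order $1/k$ of the average contraction factor.

Two questions are left open. Example~\ref{ex:cycle} shows that $\sigma_1<1$ does not suffice for global convergence, but we do not know whether $\sigma_1^2+\sigma_2^2<1$ does. Also, the asymptotic constant in the rate has been found exactly only for general $T$ with non-summable singular values tending to zero. For summable sequences, and for symmetric matrices, we have only bounded it from both sides.

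\end{document}
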